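# Worst-case errors and eigenvalues of the online Babel criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Babel criterion admits a sample to a kernel dictionary when its absolute correlations with the existing atoms sum to at most $\gamma$. It has been analyzed as if the same bound held between each atom and all the others. This does not follow, because an atom is never tested against its successors. This paper asks what the criterion does guarantee. For $m$ unit-norm atoms, we find the exact worst-case errors of approximating a discarded sample and of approximating an atom. We then show that the largest possible $k$-th eigenvalue of the Gram matrix is

$$\frac{\log(m/k)}{2\log(1+1/\gamma)}+O_\gamma(1),$$

uniformly in $k\le m$. For the Gaussian kernel on $\mathbb R^d$, the largest eigenvalue is bounded independently of $m$, and for fixed $\gamma$ its worst case lies between constant multiples of $d/\log d$ and $d$. The lower bound uses random linear codes. Finally, we show that every criterion that never removes atoms and has a comparable guarantee on discarded samples also has an unbounded spectrum.

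**Keywords:** Online learning, sparsification criteria, Babel criterion, cumulative coherence, Gram matrix, Gaussian kernel, linear codes.

## I. Introduction

Learning from a data stream with kernels requires a limit on the size of the model, which would otherwise gain one term with every sample. The usual remedy is a sparsification criterion. It inspects each sample once, and either discards it or stores it as an atom of a dictionary.

The approximation criterion decides by projecting the sample onto the span of the atoms [1], [2]. Cheaper criteria use only the kernel values between the sample and the atoms. The distance criterion [3] and the coherence criterion [4] consider the closest atom. The Babel criterion [5] sums the absolute kernel values over all atoms, following the Babel measure of sparse approximation [6].

Honeine studied these criteria in a common framework, with bounds on approximation errors in [7] and on eigenvalues in [8]. Other analyses, such as [9] and [10], concern the approximation criterion or leverage-score sampling. The treatment of the Babel criterion in [7, Section III-C] assumes that its output has Babel measure at most $\gamma$. For unit-norm atoms, Geršgorin's theorem would then place every eigenvalue in $[1-\gamma,1+\gamma]$. However, the criterion bounds only the part of each row of the Gram matrix that lies to the left of the diagonal. We know of no analysis of this one-sided constraint for kernel dictionaries.

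This paper provides such an analysis, summarized in Table I. The two ends of the spectrum behave differently. The Gram matrix can be singular as soon as $m\ge 1+\gamma^{-2}$, whereas its largest eigenvalue grows at most logarithmically in $m$. Our main results give the exact rate of this growth for every eigenvalue (Theorem 3), and its dependence on the dimension for the Gaussian kernel, up to a logarithmic factor (Theorems 4 and 5).

| Quantity | Stated in [7] | Worst case of the criterion | Section |
|---|---|---|---|
| Quadratic error on a discarded sample | $\le 1-\dfrac{\gamma}{\sqrt{m(1+\gamma)}}$ | $1-\dfrac{\gamma^2}{m+2\gamma(m-1)}$ | III-A |
| Quadratic error on an atom | $\ge 1-\dfrac{\gamma}{\sqrt{1-\gamma}}$ | $\big(1-(m-1)\gamma^2\big)_+$ | III-B |
| Smallest eigenvalue | $\ge 1-\gamma$ | $\big(1-\gamma\sqrt{m-1}\big)_+$ | III-B |
| $k$-th largest eigenvalue | $\le 1+\gamma$ | $\dfrac{\log(m/k)}{2\log(1+1/\gamma)}+O_\gamma(1)$ | IV |
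| Largest eigenvalue, Gaussian kernel on $\mathbb R^d$ | $\le 1+\gamma$ | between $\Omega(\gamma d/\log d)$ and $O(d)$ | V |

*Table I. Overview for unit-norm atoms and $\gamma<1$. The theorems cover every $\gamma>0$.*

The closest mathematical results are the converses to the expander mixing lemma of Bollobás and Nikiforov [11] and of Bilu and Linial [12]. They bound eigenvalues by sums over submatrices, with a logarithmic loss. Their methods give the orders $\log m$ and $d$ of our upper bounds, but not the sharp rate or the Gaussian lower bound. We also borrow the truncation of a function at successive levels from Maz'ya's capacitary inequalities [13].

Section II fixes the notation and states the questions. Section III treats the approximation of samples, and Section IV the large eigenvalues. Section V studies the Gaussian kernel, and Section VI arbitrary criteria. Section VII concludes.

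## II. The Babel criterion for online learning

### A. Kernel dictionaries

Let $\kappa$ be a positive definite kernel with $\kappa(x,x)=1$ for all $x$, and let $\mathbb H$ be its reproducing kernel Hilbert space. A dictionary is a sequence of atoms $\varphi_i=\kappa(x_i,\cdot)$, $i=1,\dots,m$, listed in order of acceptance. Its Gram matrix $K$ has entries $K_{ij}=\kappa(x_i,x_j)$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_m$. We write $P$ for the orthogonal projection onto the span of the atoms, and $t_+=\max(t,0)$. Logarithms are natural.

The operator $\sum_i\varphi_i\otimes\varphi_i$ has the same nonzero eigenvalues as $K$. Hence every feature $\psi\in\mathbb H$ satisfies

$$\sum_{i=1}^m\psi(x_i)^2\le\lambda_1\|P\psi\|^2\le\lambda_1\|\psi\|^2. \tag{1}$$

Thus $\lambda_1$ determines how much of a feature is certified to lie in the span by its values at the atoms. It is also the best constant in $\|\sum_i\alpha_i\varphi_i\|^2\le\lambda_1\|\alpha\|^2$, which links the parameter space to the feature space [8].

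Unless a kernel is specified, worst cases are taken over all unit-norm kernels. Any finite sequence of unit vectors is then allowed, by using the linear kernel on a sphere.

### B. The criterion and the measure

Given $\gamma>0$, the Babel criterion accepts a sample $x$ if $\sum_{j=1}^m|\kappa(x,x_j)|\le\gamma$, and discards it otherwise. The dictionaries it can produce are exactly those with

$$\sum_{j<i}|K_{ij}|\le\gamma\qquad\text{for all } i. \tag{2}$$

We call them *$\gamma$-admissible*. The Babel *measure* of a dictionary is the different quantity $\max_i\sum_{j\ne i}|K_{ij}|$.

**Block dictionaries.** Fix a unit vector $u$ and positive integers $n_1,\dots,n_L$. Let $W_1,\dots,W_L$ be mutually orthogonal subspaces of $u^\perp$, with $\dim W_l=n_l-1$. The $l$-th block is an orthonormal basis of $\mathbb Ru\oplus W_l$ in which every coordinate of $u$ equals $1/\sqrt{n_l}$. List the blocks in order. Atoms in distinct blocks $l$ and $l'$ have inner product $1/\sqrt{n_ln_{l'}}$. The dictionary is therefore $\gamma$-admissible if and only if

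$$\sqrt{n_1}+\dots+\sqrt{n_l}\le\gamma\sqrt{n_{l+1}}\qquad\text{for } 1\le l<L. \tag{3}$$

Each block contributes $1$ to $\sum_i\langle u,\varphi_i\rangle^2$, so $\lambda_1\ge L$ by (1).

For example, with $\gamma=1/2$ the criterion accepts blocks of sizes $1$, $4$ and $36$. This dictionary is linearly dependent, has $\lambda_1=3$, and has Babel measure $8$.

Such dictionaries also arise from independent samples. Let $\gamma<1$, and draw the points $x_i$ of an admissible dictionary independently, with probabilities proportional to $t^i$. Repeated points are discarded. As $t\to0$, the first occurrences come in the prescribed order with probability tending to one.

### C. Issues studied in this paper

*Approximation of samples.* How far from the span can a discarded sample be, and how close can an atom be to the span of the others?

*Large eigenvalues.* Condition (2) alone permits a symmetric matrix with unit diagonal to have the eigenvalue $1+\gamma\sqrt{m-1}$. How much of this growth survives when the matrix must be positive semidefinite?

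*Choice of kernel and criterion.* Does the Gaussian kernel prevent the growth? Could another criterion avoid it?

## III. Approximation error of any sample

### A. Approximation error of discarded samples

Define

$$B_m=m+2\sum_{i=1}^{m-1}\min(\gamma,i)\le(1+2\gamma)m.$$

No sample can be discarded while $m\le\gamma$, so we assume $m>\gamma$.

**Theorem 1 (Discarding error).** *If the Babel criterion discards $x$ while holding $m$ atoms, then*

$$\|(I-P)\kappa(x,\cdot)\|^2<1-\frac{\gamma^2}{B_m}.$$

*For every $m>\gamma$, the right-hand side is the supremum of the possible errors.*

*Proof.* Choose $\beta_j\in\{-1,1\}$ with $\beta_j\kappa(x,x_j)=|\kappa(x,x_j)|$, and put $\psi=\sum_j\beta_j\varphi_j$. By (2) and $|K_{ij}|\le1$, we have $\|\psi\|^2\le B_m$. Therefore

$$\gamma<\psi(x)\le\sqrt{B_m}\,\|P\kappa(x,\cdot)\|,$$

which gives the bound.

For sharpness, note that $B_i=i^2$ when $i\le\gamma+1$, and hence $B_i>\gamma^2$ when $i>\gamma$. Start from a unit vector $\varphi_1$, write $\psi_i=\varphi_1+\dots+\varphi_i$, and set

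$$\varphi_{i+1}=\frac{\min(\gamma,i)}{B_i}\,\psi_i+z_i,$$

where $z_i$ is orthogonal to the earlier atoms and brings the norm to one. By induction, $\|\psi_i\|^2=B_i\ge\min(\gamma,i)^2$, so $z_i$ exists. All inner products are nonnegative, and those of $\varphi_{i+1}$ with its predecessors sum to $\min(\gamma,i)$. The dictionary is thus admissible.

For $\gamma<\gamma'\le\sqrt{B_m}$, a unit vector with projection $\gamma'\psi_m/B_m$ is discarded. Its quadratic error is $1-\gamma'^2/B_m$. Let $\gamma'$ decrease to $\gamma$. ∎

The first half of this proof is the norm estimate in Novikoff's analysis of the perceptron [14]. For large $m$, the worst-case error exceeds the bound of [7, Theorem 3]. The main cause is separate from the one-sided constraint: in [7, Eq. (13)], an expression for the norm of a projection is used as its squared norm.

Theorem 1 extends to features by the triangle inequality, as in [7, Section V]. For instance, the empirical mean of $n$ samples has quadratic error at most $(1-m/n)^2(1-\gamma^2/B_m)$. Repeating the discarded sample of the proof $n-m$ times shows that this is also sharp.

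### B. Approximation error of an atom

**Theorem 2 (Acceptance error).** *In a $\gamma$-admissible dictionary of $m\ge2$ atoms, the quadratic error of approximating any atom by the others is at least $\big(1-(m-1)\gamma^2\big)_+$. Moreover,*

$$\sum_{i=1}^m(1-\lambda_i)_+^2\le(m-1)\gamma^2, \tag{4}$$

*so $\lambda_m\ge\big(1-\gamma\sqrt{m-1}\big)_+$. The bounds on the error and on $\lambda_m$ are attained for all $m$ and $\gamma$.*

*Proof.* Put $c=\gamma\sqrt{m-1}$, and let $M$ be any symmetric $m$-by-$m$ matrix. For each $i\ge2$, choose $p(i)<i$ maximizing $|M_{i,p(i)}|$. The edges $\{i,p(i)\}$ form a tree. Let $U,V$ be its bipartition, and $M_{UV}$ the corresponding block of $M$. By (2) and the Cauchy–Schwarz inequality,

$$|\operatorname{tr}M(K-I)|\le2\gamma\sum_{i\ge2}|M_{i,p(i)}|\le2c\,\|M_{UV}\|_F. \tag{5}$$

Firstly, suppose $c\le1$, and take $M=yy^\top$ for a vector $y$ with $y_i=1$. Name the classes so that $i\in U$. Then

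$$y^\top Ky\ge\|y_U\|^2+\|y_V\|^2-2c\|y_U\|\|y_V\|\ge(1-c^2)\|y_U\|^2\ge1-c^2.$$

Minimizing over $y$ gives the bound for the $i$-th atom.

Secondly, let $M$ be the positive part of $I-K$. Let $D$ be diagonal, with entries $1$ on $U$ and $-1$ on $V$. Both $M$ and $DMD$ are positive semidefinite, so

$$0\le\operatorname{tr}(MDMD)=\|M\|_F^2-4\|M_{UV}\|_F^2.$$

Now (5) gives $\|M\|_F^2\le c\|M\|_F$, which is (4).

For sharpness, take orthonormal $\varphi_2,\dots,\varphi_m$, and a unit vector $\varphi_1$ whose inner product with each of them is $a=\min(\gamma,1/\sqrt{m-1})$. This dictionary is admissible. Its first atom has quadratic error $1-(m-1)a^2$, and $\lambda_m=1-a\sqrt{m-1}$. ∎

Consequently, no positive bound depending only on $\gamma$, such as that of [7, Theorem 6], holds for the output of the criterion. Linear dependencies are nevertheless rare for small $\gamma$, since (4) bounds the nullity of $K$ by $(m-1)\gamma^2$.

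## IV. The large eigenvalues

In this section, we determine the worst case of every eigenvalue to within an additive error of $1+2\gamma$.

**Theorem 3 (Spectrum of an admissible dictionary).** *Let $\gamma>0$ and $1\le k\le m$, and put*

$$\ell=\frac{1}{2\log(1+1/\gamma)}\left(\log\frac{m}{k(1+\gamma)}\right)_+.$$

*Every $\gamma$-admissible dictionary of $m$ atoms satisfies*

$$\lambda_k\le\frac{\lambda_1+\dots+\lambda_k}{k}\le\lceil\ell\rceil+1+2\gamma.$$

*Some $\gamma$-admissible dictionary of $m$ atoms satisfies $\lambda_k\ge\lfloor\ell\rfloor+1$.*

*Proof.* Write $q=\gamma/(1+\gamma)$. Enlarging the space if necessary, choose orthonormal eigenvectors $u_1,\dots,u_k$ of $\sum_i\varphi_i\otimes\varphi_i$ for $\lambda_1,\dots,\lambda_k$. Let $a_i\in\mathbb R^k$ have entries $\langle\varphi_i,u_r\rangle$, and put $\rho_i=\|a_i\|$. Then $\rho_i\le1$ and $\sum_i\rho_i^2=\lambda_1+\dots+\lambda_k$. Define

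$$\Phi(\tau)=\sum_{i=1}^m(\rho_i-\tau)_+^2.$$

Firstly, we show that

$$\Phi(q\tau)-\Phi(\tau)\le k\qquad\text{for every }\tau>0. \tag{6}$$

Put $s=(1-q)\tau$, so that $\gamma s=q\tau$. Let $y_i\in\mathbb R^k$ have the direction of $a_i$ and the length

$$w_i=\min\big\{(\rho_i-q\tau)_+,\,s\big\}.$$

Since $|\langle y_i,y_j\rangle|\le sw_i$, condition (2) gives

$$\sum_{i,j}K_{ij}\langle y_i,y_j\rangle\le\sum_iw_i^2+2q\tau\sum_iw_i.$$

It follows that

$$0\le\sum_{r=1}^k\Big\|u_r-\sum_i(y_i)_r\,\varphi_i\Big\|^2\le k-\sum_i\big(2(\rho_i-q\tau)w_i-w_i^2\big).$$

By the choice of $w_i$, the $i$-th term of the last sum equals $(\rho_i-q\tau)_+^2-(\rho_i-\tau)_+^2$. This proves (6). As $\Phi(1)=0$, we obtain $\Phi(q^L)\le Lk$ for every integer $L\ge0$.

Secondly, every $\rho\ge0$ satisfies

$$\rho^2\le(\rho-\tau)_+^2+(1+\gamma)\big[(\rho-q\tau)_+^2-(\rho-\tau)_+^2\big]+q\tau^2.$$

Indeed, the right side minus the left side is $0$ for $\rho\ge\tau$, is $\gamma(\tau-\rho)^2$ for $q\tau\le\rho\le\tau$, and is $q\tau^2-\rho^2\ge0$ for $\rho\le q\tau$. Sum this inequality over the $\rho_i$, with $\tau=q^L$, and use (6):

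$$\sum_i\rho_i^2\le Lk+(1+\gamma)k+mq^{2L+1}.$$

For $L=\lceil\ell\rceil$ we have $mq^{2L}\le k(1+\gamma)$, so the last term is at most $\gamma k$. This proves the upper bound.

Finally, consider the block dictionary with $L=\lfloor\ell\rfloor+1$ blocks, of sizes

$$n_1=1,\qquad n_{l+1}=\lceil S_l^2/\gamma^2\rceil,\qquad\text{where } S_l=\sqrt{n_1}+\dots+\sqrt{n_l}.$$

It satisfies (3). Put $T_l=1+S_l/\gamma$, with $T_0=1$. Then $\sqrt{n_{l+1}}\le T_l$, so $T_{l+1}\le T_l/q$ and $n_{l+1}\le q^{-2l}$. If $L\ge2$, the number of atoms is at most

$$\frac{q^{-2(L-1)}}{1-q}\le(1+\gamma)q^{-2\ell}=\frac mk.$$

If $L=1$, it is $1\le m/k$. Take $k$ mutually orthogonal copies of this dictionary, and append orthonormal atoms in new directions until there are $m$. Each copy supplies an eigenvalue of at least $L$. ∎

In particular, for $s\ge2+2\gamma$, the proportion of eigenvalues that are at least $s$ is at most

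$$\left(\frac{\gamma}{1+\gamma}\right)^{2(s-2-2\gamma)},$$

and the rate of this geometric decay is optimal.

Theorem 3 can be compared with [11]. Condition (2) and the Cauchy–Schwarz inequality bound the sum of the entries of any $a$-by-$b$ submatrix of $K$ by $(1+2\gamma)\sqrt{ab}$ in absolute value. The argument of [11] then yields $\lambda_1=O((1+\gamma)\log m)$. Its extremal matrix, with entries $1/\sqrt{ij}$, yields a lower bound of order $\gamma\log m$ after rescaling. For small $\gamma$, the true coefficient of $\log m$ has neither order, since it is asymptotic to $1/(2\log(1/\gamma))$. Lowering the threshold thus helps slowly: passing from $\gamma=0.1$ to $\gamma=0.01$ roughly halves the coefficient.

## V. The Gaussian kernel

We now take $\kappa(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$ on $\mathbb R^d$. Block dictionaries with large blocks are unavailable, because no two Gaussian atoms are orthogonal. The size of a dictionary is still unlimited.

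### A. A bound independent of the dictionary size

**Theorem 4 (Upper bound for the Gaussian kernel).** *Every $\gamma$-admissible Gaussian dictionary in $\mathbb R^d$ satisfies*

$$\lambda_1\le(1+2\gamma)(3+0.4\,d).$$

*Proof.* Let $R$ be the largest row sum of $K$. We first bound $R/\lambda_1$. Fix $i$, let $X,X'$ be independent with law $\mathcal N(x_i,\sigma^2I)$, and put $g=2^{d/2}\,\mathbb E\,\kappa(X,\cdot)$. Gaussian integration gives

$$g(x)^2=\kappa(x_i,x),\qquad\|g\|^2=2^d\,\mathbb E\,\kappa(X,X')=(4/3)^{d/2}.$$

Applying (1) to $g$ for each $i$ gives $R/\lambda_1\le(4/3)^{d/2}$.

By the Perron–Frobenius theorem, $\lambda_1$ has a unit eigenvector $v$ with positive entries. Draw a pair $(i,j)$ with probability $K_{ij}v_iv_j/\lambda_1$, and put $\Delta=\log v_i-\log v_j$. On the one hand, (2) gives

$$\lambda_1\,\mathbb Ee^{-|\Delta|}=\sum_{i,j}K_{ij}\min(v_i,v_j)^2\le1+2\gamma. \tag{7}$$

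On the other hand,

$$\lambda_1\,\mathbb Ee^{|\Delta|}=\sum_{i,j}K_{ij}\max(v_i,v_j)^2\le2R.$$

By Jensen's inequality, $\mathbb E|\Delta|\le D$, where $D=1+\frac d2\log\frac43$.

Since $K$ is positive semidefinite, $\mathbb E\cos(\omega\Delta)\ge0$ for every real $\omega$. For $0<s\le1$, we also have

$$e^{-s|t|}=\frac1\pi\int_{\mathbb R}\frac{s\cos(\omega t)}{s^2+\omega^2}\,d\omega,\qquad\frac{s}{s^2+\omega^2}\le\frac{1}{s(1+\omega^2)}.$$

Hence $\mathbb Ee^{-s|\Delta|}\le s^{-1}\mathbb Ee^{-|\Delta|}$. For $s=1/D$, the left side is at least $1/e$, again by Jensen's inequality. With (7), this gives $\lambda_1\le eD(1+2\gamma)$, and $eD\le3+0.4\,d$. ∎

### B. Nearly linear growth in the dimension

**Theorem 5 (Lower bound for the Gaussian kernel).** *For every $\gamma>0$ and $d\ge2$, some $\gamma$-admissible Gaussian dictionary in $\mathbb R^d$ satisfies*

$$\lambda_1\ge\frac{\gamma\,d}{2^{14}\lceil3\log d\rceil}.$$

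In a block dictionary, the block means are parallel and their norms decrease geometrically. To imitate this, we need two sets of Gaussian atoms whose means are almost parallel and differ in norm by a factor of two. The next lemma, proved in the Appendix, achieves this with an error that is exponentially small in the dimension. For a finitely supported probability measure $\mu$, write $\bar\mu=\int\kappa(x,\cdot)\,d\mu(x)$.

**Lemma 1.** *Let $r\ge1$ be an integer and $\varepsilon=(e/4)^r$. On $\mathbb R^{1024r}$, there are finitely supported probability measures $\mu_0,\mu_1$ and a finite linear combination $f$ of Gaussian kernel functions such that, for $s\in\{0,1\}$,*

$$f\ge2^s\ \text{ on the support of }\mu_s,\qquad\|f\|^2\,\|\bar\mu_s\|^2\le4^se^{28\varepsilon}.$$

*Proof of Theorem 5.* Put $r=\lceil3\log d\rceil$ and $L=\lfloor d/(1024r)\rfloor$. It suffices to obtain $\lambda_1\ge\gamma(L+1)/16$. If $L=0$, repeat one point $\lfloor\gamma\rfloor+1$ times. Otherwise, work in the coordinate subspace $(\mathbb R^{1024r})^L$ of $\mathbb R^d$. Since $\varepsilon\le1/d$, we have $e^{28\varepsilon L}\le2$.

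Define $F(z_1,\dots,z_L)=f(z_1)\cdots f(z_L)$ and

$$\nu_l=\mu_1^{\otimes l}\otimes\mu_0^{\otimes(L-l)},\qquad l=0,\dots,L.$$

The Gaussian kernel factorizes over the $L$ groups of coordinates, so norms multiply. With $Z=\|F\|^2$, Lemma 1 shows that $F\ge2^l$ on the support of $\nu_l$, and that $Z\|\bar\nu_l\|^2\le2\cdot4^l$. Therefore

$$\iint\kappa\,d\nu_l\,d\nu_i=\langle\bar\nu_l,\bar\nu_i\rangle\le\frac{2^{1+l+i}}{Z}. \tag{8}$$

Independently for each level $l$, draw a Poisson number of independent points from $\nu_l$, with mean

$$N_l=\frac{\gamma Z}{8\cdot4^l}.$$

The *load* of a point at level $l$ is the sum of its kernel values with all other drawn points at levels $i\ge l$. Delete every point whose load exceeds $\gamma$, and list the remaining points by decreasing level. Since the kernel is positive, this dictionary is $\gamma$-admissible.

The expected number of ordered pairs of distinct draws from levels $l$ and $i$ is $N_lN_i$, including when $i=l$. By (8), the expected total load at level $l$ is thus

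$$N_l\sum_{i\ge l}N_i\langle\bar\nu_l,\bar\nu_i\rangle\le\frac{\gamma N_l}{4}\sum_{i\ge l}2^{l-i}\le\frac{\gamma N_l}{2}.$$

Each deleted point has load above $\gamma$, so at least $N_l/2$ points of level $l$ remain in expectation. Consequently,

$$\mathbb E\sum_{x\text{ retained}}F(x)^2\ge\sum_{l=0}^L\frac{4^lN_l}{2}=\frac{\gamma(L+1)Z}{16}.$$

Some outcome attains at least this value. Applying (1) to $F$ completes the proof. ∎

## VI. Beyond the Babel criterion

We now show that an unbounded spectrum is forced by the guarantee of Theorem 1. Let $\eta_1,\eta_2,\dots\in(0,1)$. Consider any online criterion that accepts its first sample and never removes an atom. We say that it has *guarantee $(\eta_m)$* if every sample $x$ that it discards while holding $m$ atoms satisfies $\|P\kappa(x,\cdot)\|^2>\eta_m$. Put $H_m=\sum_{i<m}\eta_i$.

**Theorem 6 (Discarding error versus conditioning).**

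1. *For every criterion with guarantee $(\eta_m)$ and every $m\ge2$, some stream in $\mathbb R^{m-1}$ produces a Gaussian dictionary of $m$ atoms with $\lambda_1\ge1+H_m$. One of its atoms is approximated by the others with quadratic error at most $1/(1+H_m)$.*
2. *If $\sum_i\eta_i\le1/12$, the criterion that accepts $x$ exactly when $\sum_{j=1}^m\kappa(x,x_j)^2\le\frac32\eta_m$ has guarantee $(\eta_m)$. It keeps all eigenvalues in $[\frac12,\frac32]$, for every unit-norm kernel.*

*Proof.* For the first part, take $x_1=0$, and place $x_{i+1}$ on the $i$-th coordinate axis so that $\kappa(x_1,x_{i+1})=\sqrt{\eta_i}$. Then $\kappa(x_{i+1},x_{j+1})=\sqrt{\eta_i\eta_j}$ for $i\ne j$. Hence

$$\varphi_{i+1}=\sqrt{\eta_i}\,\varphi_1+\sqrt{1-\eta_i}\,z_i,$$

with $\varphi_1,z_1,z_2,\dots$ orthonormal. The projection of $\varphi_{i+1}$ onto the span of its predecessors has squared norm $\eta_i$, so every sample must be accepted. Applying (1) to $\varphi_1$ gives $\lambda_1\ge1+H_m$. Also,

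$$\Big\|\varphi_1-\frac{1}{1+H_m}\sum_{i<m}\sqrt{\eta_i}\,\varphi_{i+1}\Big\|^2=\frac{1+\sum_{i<m}\eta_i(1-\eta_i)}{(1+H_m)^2}\le\frac{1}{1+H_m}.$$

For the second part, $\|K-I\|_F^2\le3\sum_i\eta_i\le1/4$, which locates the eigenvalues. For a discarded sample, (1) gives $\frac32\eta_m<\lambda_1\|P\kappa(x,\cdot)\|^2$, and $\lambda_1\le\frac32$. ∎

Up to a constant factor in the guarantee, bounded conditioning is therefore possible exactly when $\sum_m\eta_m$ converges. It then costs only $O(m)$ operations per sample. By Theorem 1, the Babel criterion has $\eta_m$ of order $1/m$, for which the series diverges.

## VII. Final remarks

The eigenvalue bounds of [7], [8] are valid for dictionaries of small Babel measure, but the online Babel criterion need not produce such dictionaries. We determined its exact worst-case discarding and acceptance errors, and the worst case of each eigenvalue to within $1+2\gamma$. Although the spectrum can be unbounded, the proportion of eigenvalues above a given level decays geometrically, at a rate that we identified exactly.

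For the Gaussian kernel and fixed $\gamma$, the worst-case largest eigenvalue is $d^{1-o(1)}$. We have not closed the gap of a factor $\log d$ between Theorems 4 and 5. The constant in Theorem 5 is not optimized, and that result describes high dimensions only. All the results assume unit-norm kernels.

## Appendix

This appendix proves Lemma 1. We place the words of a binary linear code at vertices of a cube, and erase $r$ coordinates by setting them to zero. If the erased set is itself a codeword, the resulting point is shared by two codewords, which doubles the value of $f$. For a random code, these special erasure patterns are spread so evenly that the kernel barely distinguishes them from arbitrary ones. This last step is a second-moment argument of the soft-covering type, which goes back to Wyner [15].

*Proof of Lemma 1.* Put $b=1024r$ and $\theta=2^{-5/2}$, and choose $a>0$ with $e^{-a^2/2\sigma^2}=\theta$. Identify vectors of $\mathbb F_2^b$ with their supports. Let $\mathcal E$ be the set of vectors of weight $r$, so that $M=|\mathcal E|=\binom br\ge1024^r$.

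**The points.** For $c\in\mathbb F_2^b$ and $E\in\mathcal E$, let $x(c,E)\in\mathbb R^b$ have $i$-th coordinate $0$ if $i\in E$, and $(-1)^{c_i}a$ otherwise. Then

$$\kappa\big(x(c,E),x(c',E')\big)=T_{EE'}\,w_{EE'}(c+c'),$$

where

$$T_{EE'}=\theta^{|E\triangle E'|},\qquad w_{EE'}(c)=\theta^{4|c\setminus(E\cup E')|}.$$

Since $\theta^4=1/1024$,

$$\sum_{c\in\mathbb F_2^b}w_{EE'}(c)=2^{|E\cup E'|}(1+\theta^4)^{b-|E\cup E'|}\le(4e)^r=16^r\varepsilon. \tag{9}$$

The matrix $T$ is the Gram matrix of the points $x(0,E)$. By symmetry, all its rows have the same average $A$, and $A\ge\theta^{2r}=32^{-r}$. The constant vector is an eigenvector with eigenvalue $MA$, so $T-A\mathbf 1\mathbf 1^\top$ is positive semidefinite. Thus

$$\sum_{E,E'\in\mathcal F}T_{EE'}\ge A|\mathcal F|^2\qquad\text{for every }\mathcal F\subseteq\mathcal E. \tag{10}$$

**The code.** Let $C$ be the null space of a uniformly random $4r$-by-$b$ binary matrix, and put $p=16^{-r}$. Any $t$ linearly independent vectors all belong to $C$ with probability $p^t$. Put $\mathcal F=C\cap\mathcal E$, $N=|\mathcal F|$ and $\bar N=\mathbb EN=pM$. Then

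$$\bar N\ge64^r,\qquad A\bar N\ge2^r\ge1/\varepsilon. \tag{11}$$

Two distinct nonzero binary vectors are linearly independent, so $\operatorname{Var}N\le\bar N$. Define

$$U=\frac1{M^2}\sum_{E,E'\in\mathcal E}T_{EE'}\sum_{c\in C}w_{EE'}(c),\qquad V=\sum_{E,E'\in\mathcal F}T_{EE'}\sum_{c\in C}w_{EE'}(c).$$

In $U$, the word $c=0$ contributes $A$, and every other word is present with probability $p$. By (9),

$$U\ge A,\qquad\mathbb E(U-A)\le\varepsilon A.$$

In $V$, every word in the span of $E$ and $E'$ belongs to $C$ and has $w_{EE'}(c)=1$. There are four such words if $E\ne E'$, and two if $E=E'$. By (10), the variable

$$W=V-4AN^2+2N$$

is therefore nonnegative. Conditionally on $E,E'\in C$, any word outside their span belongs to $C$ with probability $p$. Treating the pairs $E\ne E'$ and $E=E'$ separately, and using (9), we get

$$\mathbb EV\le(4+\varepsilon)A\bar N^2+(2+\varepsilon)\bar N.$$

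Since $\mathbb EN^2\ge\bar N^2$, it follows from (11) that

$$\mathbb EW\le\varepsilon A\bar N^2+5\bar N\le6\varepsilon A\bar N^2.$$

By Markov's inequality, each of the events $U-A>4\varepsilon A$ and $W>24\varepsilon A\bar N^2$ has probability at most $1/4$. By Chebyshev's inequality, the event $N<\bar N/2$ has probability at most $4/\bar N\le1/16$. Fix a code for which none of the three occurs. Then $N>0$ and

$$U\le(1+4\varepsilon)A,\qquad V\le4(1+24\varepsilon)AN^2. \tag{12}$$

**The measures and the function.** Let $\mu_0$ be the law of $x(c,E)$ for $(c,E)$ uniform in $C\times\mathcal E$. Let $\mu_1$ be its law for $(c,E)$ uniform in $C\times\mathcal F$. Put

$$f=\frac{|C|}{A}\,\bar\mu_0=\frac1{AM}\sum_{c'\in C}\sum_{E'\in\mathcal E}\kappa\big(x(c',E'),\cdot\big).$$

At a point $x(c,E)$ with $c\in C$, the terms with $c'=c$ contribute exactly $1$, and all other terms are positive. If also $E\in C$, then $x(c,E)=x(c+E,E)$, so the terms with $c'=c+E$ contribute another $1$. Hence $f\ge2^s$ on the support of $\mu_s$.

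Because $C$ is linear, $\|\bar\mu_0\|^2=U/|C|$ and $\|\bar\mu_1\|^2=V/(|C|N^2)$. Therefore $\|f\|^2=|C|U/A^2$, and (12) gives

$$\|f\|^2\|\bar\mu_0\|^2=\frac{U^2}{A^2}\le e^{8\varepsilon},\qquad\|f\|^2\|\bar\mu_1\|^2=\frac UA\cdot\frac{V}{AN^2}\le4e^{28\varepsilon}.\qquad∎$$
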